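# Two Virtual States Are Necessary and Sufficient for an Exactly Linear Navigation Error in Equivariant Filters with IMU Biases

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Inertial Navigation System (INS) with gyroscope and accelerometer biases has 15 states. The tangent group Equivariant Filter (EqF) adds three virtual states and three virtual inputs. In return, the system is equivariant and the navigation error obeys an exactly linear equation with constant coefficients. This paper determines how much of that overhead can be removed. We study noise-free prediction with constant biases on a flat earth. Any extended state space and transitive symmetry are allowed, provided the extended pose is an equivariant output whose coordinates form the navigation error.

We construct a 17-state symmetry, based on $\mathbf{Sim}(3)$, whose navigation error dynamics are exactly linear, with three coefficients that depend on the estimate. With 15 or 16 states, even the quadratic terms cannot be removed. Eighteen states are needed for constant coefficients. They are also needed for exactness if the action is free and the navigation error transforms linearly under shifts of the world origin. Equivariance needs three virtual inputs. Finally, every equivariant design with constant coefficients, 18 states and three virtual inputs has the dynamics of the tangent group design, and its symmetry contains that group.

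## I. Introduction

The accuracy of a Kalman-type filter depends on the coordinates in which its error is linearized. For inertial navigation without biases, Barrau and Bonnabel [4] showed that logarithmic coordinates on $\mathbf{SE}_2(3)$ make the error dynamics exactly linear. The biases of an Inertial Measurement Unit (IMU) destroy the group affine structure behind this result [5].

Fornasier, Ng, Mahony and Weiss [1] recovered part of that structure within the EqF framework [6]. They added a virtual velocity input and a virtual velocity bias, and let the tangent group $\mathbf{SE}_2(3)\ltimes\mathfrak{se}_2(3)$ act on the resulting 18 states. The navigation rows of their state matrix are constant. Fornasier, Ge, van Goor, Mahony and Weiss [2] then compared six symmetries, two of them built to avoid the virtual states. Only the tangent group gave a navigation error free of linearization error, and they proposed this as the reason for its better performance. Recent underwater results [3] are explained in the same way. Adding states to obtain linearity is an old idea [7], and input extensions that yield equivariance are studied in [8]. For the biased INS, however, we know of no exact design with fewer than 18 states, and of no lower bound.

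In this paper we find the minimum size of such extensions, over the class of designs defined in Section III. There are three contributions. First, we give a 17-state symmetry with exactly linear navigation error dynamics and prove that 17 is optimal. Second, we prove that the tangent group has optimal size under three other requirements. Third, we prove that, among free actions, it is the only equivariant symmetry with constant coupling that attains the minimum numbers of both states and inputs. The table summarizes the bounds.

| Requirement | Minimum | Attained by |
|---|---|---|
| Exact | 2 virtual states | Section IV |
| Exact and shift invariant | 3 virtual states | [1], [2] |
| Constant coupling | 3 virtual states | [1] |
| Equivariant | 3 virtual inputs | [1] |

All proofs are in the supplementary material that follows the references.

## II. Preliminaries

All maps are smooth. For $\omega\in\mathbb R^3$, $\omega^\times$ is the cross product matrix, and $\mathbf e_i$ are the standard basis vectors. The derivative of a function $F$ along a vector field $E$ is written $EF$. The Lie derivative is $\mathcal L_E$.

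Let $\mathbf H$ be a Lie group with Lie algebra $\mathfrak h$. Its *tangent group* $\mathbf H\ltimes\mathfrak h$ has product $(A,\gamma)(A',\gamma')=(AA',\gamma+\mathrm{Ad}_A\gamma')$. It acts freely and transitively on $\mathbf H\times\mathfrak h$ from the right by

$$(Y,\zeta)\mapsto\big(YA,\ \mathrm{Ad}_{A^{-1}}(\zeta-\gamma)\big).\tag{1}$$

This construction was used for second order kinematics in [9] and for biases in [1].

## III. Biased Inertial Navigation System

### A. Physical System

Let $T=(R,v,p)\in\mathcal N=\mathbf{SE}_2(3)$ be the attitude, velocity and position. Let $w=(\omega,a)\in\mathbb R^6$ be the IMU reading, $b=(b_\omega,b_a)$ its bias, and $g$ the gravity vector. Define the vector fields

$$E_w=(R\omega^\times,Ra,0),\qquad P_\nu=(0,0,R\nu),\qquad U=(0,g,v)$$

on $\mathcal N$. The $E_w$ form a copy of $\mathfrak{se}(3)$. Together with the $P_\nu$ they span the left invariant fields, and $[E_w,U]=P_a$. The physical system on $\mathcal M_0=\mathcal N\times\mathbb R^6$ is

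$$\dot T=U+E_{w-b},\qquad \dot b=0.\tag{2}$$

### B. Filter Designs

A *design* with $n$ states and $q$ virtual inputs consists of the following data.

1. A connected $n$-manifold $\mathcal M$ containing $\mathcal M_0$ as an embedded submanifold, and a map $h:\mathcal M\to\mathcal N$ equal to $T$ on $\mathcal M_0$. There are $n-15$ *virtual states*.
2. Vector fields $f_u$ on $\mathcal M$, affine in $u\in\mathbb L=\mathbb R^6\oplus\mathbb R^q$. For $u=w\in\mathbb R^6$ they restrict to (2) on $\mathcal M_0$.
3. A connected Lie group $\mathbf G$ with a transitive right action $\phi$ on $\mathcal M$ and a right action $\rho$ on $\mathcal N$, such that $h\circ\phi_X=\rho_X\circ h$. An element $\eta\in\mathfrak g$ generates the fields $\eta^\sharp$ on $\mathcal M$ and $\eta^\flat$ on $\mathcal N$.
4. A lift $\Lambda:\mathcal M\times\mathbb L\to\mathfrak g$, with $\Lambda(\xi,u)^\sharp(\xi)=f_u(\xi)$.
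5. A chart $\vartheta=(\delta\circ h,\vartheta_2)$ centred at an origin $\xi_0$, where $\delta$ is a chart of $\mathcal N$.

All six filters compared in [2] have this form. Between measurements the observer follows $\dot{\hat X}=\hat X\Lambda(\hat\xi,u)$, where $\hat\xi=\phi_{\hat X}(\xi_0)$. Its error is $\varepsilon=(\varepsilon_1,\varepsilon_2)=\vartheta(\phi_{\hat X^{-1}}(\xi))$. The *navigation error* $\varepsilon_1\in\mathbb R^9$ satisfies

$$\dot\varepsilon_1=\mathrm d(\delta\circ\rho_{\hat X^{-1}})\big[\mathrm dh\,f_u(\xi)-\Lambda(\hat\xi,u)^\flat(h(\xi))\big].\tag{3}$$

We consider four properties. The equations in the first two must hold for all $\hat X$, all $u$ and all $\xi$ near $\hat\xi$.

- A design is *exact* if $\dot\varepsilon_1=\mathbf A(\hat X,u)\varepsilon$ for some matrix $\mathbf A$. It is *exact to second order* if this holds up to $O(|\varepsilon|^3)$.
- It has *constant coupling* if $\dot\varepsilon_1=\Upsilon\varepsilon_1+\mathbf B\varepsilon_2+O(|\varepsilon|^2)$ with constant matrices $\Upsilon$ and $\mathbf B$.
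- It is *equivariant* if every $\phi_X$ pushes every $f_u$ forward to some $f_{u'}$.
- It is *shift invariant* if $\phi$ is free and, for $\hat\xi\in\mathcal M_0$, adding the same vector to $p$ and $\hat p$ multiplies $\varepsilon_1$ by an invertible matrix independent of $T$.

### C. The Tangent Group Design

With gravity fixed and bias rates zero, the extension of [1] is

$$\dot T=U+E_{w-b}+P_{\nu-b_\nu},\qquad \dot b=0,\qquad \dot b_\nu=0.\tag{4}$$

Its symmetry is (1) with $\mathbf H=\mathbf{SE}_2(3)$, so $n=18$ and $q=3$. It is equivariant and has constant coupling [1]. In logarithmic coordinates it is exact [2]. It is also shift invariant, since a shift acts on $\varepsilon_1=\log(T\hat T^{-1})^\vee$ by an Adjoint matrix.

## IV. A Symmetry with Two Virtual States

### A. Extended System

We choose one curved position coordinate $\chi$ that receives no virtual bias. The length of its gradient then serves as a second position coordinate. Define

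$$\kappa_0(s)=s+\sqrt{1+s^2},\qquad \kappa_1(s)=\exp\int_0^s\kappa_0,\qquad \chi(p)=\kappa_1(p_1)\,p_2,$$

and put $\lambda=|\nabla\chi|$. Let $S(p)\in\lambda\,\mathbf{SO}(3)$ be the matrix with rows $\nabla\chi$, $\mathbf e_3\times\nabla\chi$ and $\lambda\mathbf e_3$. Add a virtual state $\mu\in\mathbb R^2$, and replace $\dot p=v$ in (2) by

$$\dot p=v+S(p)^{-1}(0,\mu_1,\mu_2)^\top,\qquad \dot\mu=0.\tag{5}$$

The state space is $\mathcal M=\mathcal M_0\times\mathbb R^2$, and $\mu=0$ gives the physical system.

### B. The Symmetry Group

Let $\mathbf H=\mathbf{Sim}(3)\times\mathbb R$, which has dimension 8. Its elements are triples $(Q,r,\ell)$, where $Q$ is a positive multiple of a rotation and $r\in\mathbb R^3$. The product is $(QQ',r+Qr',\ell+\ell')$. Put

$$Y=(S(p)R,\ S(p)v,\ p_3)\in\mathbf H,\qquad w^\wedge=(\omega^\times,a,0)\in\mathfrak h.$$

**Lemma 4.1.** *The map $(Y,\chi):\mathcal N\to\mathbf H\times\mathbb R$ is a diffeomorphism. There is a map $\zeta:\mathcal M\to\mathfrak h$ such that $(Y,\zeta,\chi):\mathcal M\to\mathbf H\times\mathfrak h\times\mathbb R$ is a diffeomorphism and*

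$$\dot Y=Y(w^\wedge-\zeta),\qquad \dot\chi=r_1.\tag{6}$$

Let $\mathbf G=(\mathbf H\ltimes\mathfrak h)\times\mathbb R$ act by (1) on $(Y,\zeta)$ and by translation on $\chi$. The action is free and transitive, so it has a unique lift. It descends to $\mathcal N$. With origin $(I,0,0)$, the error is

$$\tilde Y=(\tilde Q,\tilde r,\tilde\ell)=Y\hat Y^{-1},\qquad \tilde\zeta=\mathrm{Ad}_{\hat Y}(\zeta-\hat\zeta),\qquad \tilde\chi=\chi-\hat\chi.$$

### C. Error Dynamics

Define $\varphi(Q,r,\ell)=(Q_{11}-1,Q_{12},Q_{13},Q_{23},r,\ell)\in\mathbb R^8$, and set

$$\varepsilon_1=(\varphi(\tilde Y),\tilde\chi)\in\mathbb R^9,\qquad \varepsilon_2=\mathrm d\varphi\,[\tilde Y\tilde\zeta]\in\mathbb R^8.$$

**Theorem 4.2.** *These data form an exact design with $n=17$ and $q=0$. Writing $\varphi$ for $\varphi(\tilde Y)$, its navigation error satisfies*

$$\dot\varphi=-\varepsilon_2,\qquad \dot{\tilde\chi}=\hat r_1\varphi_1+\hat r_2\varphi_2+\hat r_3\varphi_3+\varphi_5.\tag{7}$$

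**Remark 4.3.** The derivative of $\tilde\chi$ involves a full row of $\tilde Q$. A row of a rotation has unit length, so its three entries cannot all be coordinates. Including the scale $\lambda$ in $Q$ removes this constraint without adding a state.

An EqF needs only a lift, and Theorem 4.2 does not assert equivariance. Away from one line, equivariance is available too.

**Proposition 4.4.** *Restrict $p$ to the complement of the $p_3$ axis, and let $\chi$ be the azimuth about that axis. Lemma 4.1 and Theorem 4.2 remain true on this domain, with the factor $\mathbb R$ that carries $\chi$ replaced by a circle. Finitely many virtual inputs make this system equivariant, and (7) holds when they are zero.*

## V. Lower Bounds

### A. Virtual States

**Theorem 5.1.** *Every design that is exact to second order has $n\ge17$.*

The design of Section IV treats different places differently. The next result shows that, for a free action, this is unavoidable.

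**Theorem 5.2.** *Every shift invariant design that is exact to second order has $n\ge18$.*

The varying coefficients in (7) are unavoidable as well, even if exactness is given up.

**Theorem 5.3.** *In every design with constant coupling, $\mathbf B$ has rank 9. In particular, $n\ge18$.*

### B. Virtual Inputs

**Theorem 5.4.** *Every equivariant design has $q\ge3$, whatever its number of states.*

**Remark 5.5.** Remark 4.4 of [1] describes the extension by virtual inputs and states as necessary for equivariance. Theorem 5.4 confirms this for the inputs. The states are not needed for that purpose, as the direct position group of [2] shows. Take $\dot p=v+R\nu$, let the tangent group of $\mathbf{SE}(3)$ act on $((R,v),b)$ by (1), and let $\mathbb R^3$ translate $p$. For $A=(A_R,A_v)$, the inputs transform to $\mathrm{Ad}_{A^{-1}}(w-\gamma)$ and $A_R^\top(\nu-A_v)$.

## VI. Uniqueness of the Tangent Group

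Equality in both Theorem 5.3 and Theorem 5.4 determines the state space and the virtual dynamics. For a free action, it also determines the group.

**Theorem 6.1.** *Consider an equivariant design with constant coupling, $n=18$ and $q=3$. There are global coordinates $(T,b,b_\nu)\in\mathcal N\times\mathbb R^9$ on $\mathcal M$, and a linear change of input fixing $\mathbb R^6$, in which the dynamics are (4). Here $T=h$, and $\mathcal M_0=\{b_\nu=0\}$ keeps its original coordinates. The maps $\phi_X$ contain the action (1) of $\mathbf{SE}_2(3)\ltimes\mathfrak{se}_2(3)$ as a normal subgroup. If $\phi$ is free, they coincide with it.*

**Remark 6.2.** Exactness and constant coupling alone do not single out this group. Take $\dot p=v+\mu$ with a constant $\mu\in\mathbb R^3$, and regard $Y=((R,v),p)$ as an element of $\mathbf{SE}(3)\times\mathbb R^3$. The computation behind the first equation of (7) gives a different 18-state design with $\dot\varepsilon_1=-\varepsilon_2$.

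## VII. Conclusion

Among the designs of Section III, exactly one virtual state of the tangent group filter can be removed while keeping the navigation error dynamics exactly linear. Removing it costs both constant coupling and shift invariance. When constant coupling and equivariance are required, the tangent group design has minimal size and is unique in the sense of Theorem 6.1.

These results concern the structure of the prediction step. The bias rows of the 17-state design are not claimed to be linear, and its performance under noise has not been evaluated.

---

# Supplementary Material

## Mathematical Preliminaries

### A. Jets of the Error

As in approximate linearization [10], we compare Taylor coefficients. Fix a design and let $\mathcal Z=\{\hat X:\hat\xi\in\mathcal M_0\}$. This is a submanifold of $\mathbf G$, and prediction with a physical input $w$ preserves it. For $\xi\in\mathcal M_0$ near $\hat\xi$, use the coordinates

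$$\tilde R=R\hat R^\top=\exp\theta^\times,\qquad x=v-\hat v,\qquad y=p-\hat p,\qquad \tilde b=b-\hat b.$$

Then $\tilde b$ is constant, and

$$\dot{\tilde R}=-\tilde R(\hat R\tilde b_\omega)^\times,\qquad \dot x=(\tilde R-I)\hat R(a-\hat b_a)-\tilde R\hat R\tilde b_a,\qquad \dot y=x.\tag{8}$$

A *jet* is a polynomial in $(\theta,x,y,\tilde b)$ with no constant term, taken modulo terms of degree three or more. It is *bias free* if it does not involve $\tilde b$, and *positional* if it involves only $y$. A *section* is a jet whose coefficients depend smoothly on $\hat X$. Whenever needed, we shrink to a nonempty open subset of $\mathcal Z$ on which the finitely many ranks in use are constant. All the subspaces below are then smooth bundles.

Let $D_w$ be the total time derivative of a section under the input $w$. Three facts follow from (8).

First, if $F$ is bias free, the part of $D_wF$ that involves $\tilde b$ is

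$$-\partial_\theta F\,(I+\tfrac12\theta^\times)\hat R\tilde b_\omega-\partial_xF\,(I+\theta^\times)\hat R\tilde b_a.\tag{9}$$

It vanishes exactly when $F$ is positional.

Second, for bias free $F$,

$$(D_w-D_0)F=F'+\partial_xF\,(\tilde R-I)\hat Ra.\tag{10}$$

Here $F'$ is obtained by differentiating the coefficients of $F$ along the difference of the two prediction fields.

Third, if $F$ is positional with linear part $c^\top y$, then

$$D_0F=c^\top x+\dot c^\top y+(\text{quadratic terms with a factor }y_i).\tag{11}$$

We also use the trace inner product of matrices. For symmetric $K$,

$$\langle K,\tilde R-I\rangle=\tfrac12\theta^\top\big(K-\operatorname{tr}(K)I\big)\theta.\tag{12}$$

This jet has no linear part, and it is zero only when $K=0$.

### B. A Dimension Count

Assume the design is exact to second order. At each point of $\mathcal Z$, define the following spaces.

- $V$ is spanned by the jets of the components of $\varepsilon_1$. Taking linear parts maps $V$ isomorphically onto the linear forms in $(\theta,x,y)$.
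- $W$ is spanned by the jets of all components of $\varepsilon$.
- $W_0\supset V$ consists of the bias free elements of $W$. Write $\dim W_0=9+m$.
- $V_y$ and $W_y$ consist of the positional elements of $V$ and $W$. Their dimensions are $j\le3$ and $j'\ge j$.

By exactness and the product rule, $D_wF\in W$ for every section $F$ of $V$. In particular, $(D_w-D_0)F\in W_0$. The map (9) has rank $9-j$ on $V$, so $\dim W/W_0\ge9-j$. Hence

$$n\ge18+m-j.\tag{13}$$

**Lemma S.1.** *Suppose $V$ has sections $F_1,F_2$ with $F_i|_{y=0}=c_i^\top x$, where $c_1$ and $c_2$ are linearly independent. Then $m\ge j+j'-3$.*

*Proof.* Consider the linear map that restricts elements of $W_0$ to $x=y=0$.

Its kernel contains $W_y$. It also contains the jets $D_0F$, where $F$ runs through a basis of sections of $V_y$. By (11), these are independent modulo $W_y$. The kernel therefore has dimension at least $j+j'$.

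By (10), the image contains $c_i^\top(\tilde R-I)\alpha$ for every $\alpha\in\mathbb R^3$. It thus contains (12) for $K=c_1c_1^\top$, $c_2c_2^\top$ and $c_1c_2^\top+c_2c_1^\top$. These are three independent jets with no linear part. The image of $V$ supplies three more, with linear parts $\theta_1,\theta_2,\theta_3$. Hence $9+m\ge6+j+j'$. ∎

## Proofs

### A. Proof of Lemma 4.1

Both $\kappa_0$ and $\kappa_1$ have positive derivative and map $\mathbb R$ onto $(0,\infty)$. For $\kappa_1$, this uses $\kappa_0(s)\sim1/(2|s|)$ as $s\to-\infty$. The functions $(p_1,\chi,p_3)$ are global coordinates on $\mathbb R^3$, and

$$\lambda^2=\kappa_1(p_1)^2+\kappa_0(p_1)^2\chi^2.$$

For fixed $\chi$, the right side has positive derivative in $p_1$ and range $(0,\infty)$. Thus $p\mapsto(\lambda,\chi,p_3)$ is a diffeomorphism onto $(0,\infty)\times\mathbb R^2$. Any value of $(Y,\chi)$ gives $\lambda$ as the scale of $Q$, then $p$, and then $R=S^{-1}Q$ and $v=S^{-1}r$. This proves the first claim.

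We have $\mathrm dY[E_w]=(Q\omega^\times,Qa,0)=Yw^\wedge$. Hence $\zeta=w^\wedge-Y^{-1}\dot Y$ does not depend on $w$. For fixed $T$, the contribution of $(b,\mu)$ to $\dot T$ is a linear bijection from $\mathbb R^8$ onto $\ker\mathrm d\chi$. On this kernel $\mathrm dY$ is an isomorphism. So $(b,\mu)\mapsto\zeta$ is an affine bijection depending smoothly on $T$.

Finally, (5) gives $\dot\chi=\mathbf e_1^\top S\dot p=\mathbf e_1^\top Sv=r_1$. ∎

### B. Proof of Theorem 4.2

At the identity, the differential of the first four components of $\varphi$ sends $sI+\theta^\times$ to $(s,-\theta_3,\theta_2,-\theta_1)$. Hence $\varphi$ is a chart near the identity, and $\varepsilon$ is a chart of the required form.

Both the state and the estimate satisfy (6). Therefore

$$\dot{\tilde Y}=-Y(\zeta-\hat\zeta)\hat Y^{-1}=-\tilde Y\tilde\zeta,$$

which gives $\dot\varphi=-\varepsilon_2$. Since $r=\tilde r+\tilde Q\hat r$, we also have

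$$\dot{\tilde\chi}=r_1-\hat r_1=\tilde r_1+\mathbf e_1^\top(\tilde Q-I)\hat r.$$

This is the second equation of (7). ∎

### C. Proof of Proposition 4.4

Now $\lambda$ is the reciprocal of the distance to the axis. So $(\lambda,\chi,p_3)$ is again a diffeomorphism, and the two proofs above apply. With $s=r+(0,\mu_1,\mu_2)^\top$, we compute

$$\dot\chi=r_1,\qquad \dot\lambda=s_2\lambda,\qquad \dot p_3=s_3/\lambda,\qquad \dot S=(s_2I-r_1\mathbf e_3^\times)S.$$

Let $\mathcal A$ be the algebra generated by $\lambda^{\pm1}$, $\cos\chi$, $\sin\chi$ and the entries of $Y$. The affine map $(b,\mu)\mapsto\zeta$ has coefficients in $\mathcal A$. So does its inverse: the scale component and the last component of $-\zeta$ are $s_2$ and $s_3/\lambda$, which give $\mu$, and the remaining components then give $b$. Hence every $f_w$ preserves $\mathcal A[\zeta]=\mathcal A[b,\mu]$.

Let $\mathcal A_1$ be the span of $1$, the listed generators and the components of $\zeta$. It is finite dimensional and $\mathbf G$-invariant. Choose $N$ so that every $f_w$ maps $\mathcal A_1$ into the span of products of $N$ of its elements. The vector fields with this property form a $\mathbf G$-invariant space. It is finite dimensional, because a vector field is determined by its action on $\mathcal A_1$. Take this space as $\mathbb L$, with $f_u=f_0+u$. ∎

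### D. Proof of Theorem 5.1

Suppose $n\le16$. Then (13) gives $m\le j-2$, so $j\ge2$.

By the product rule, $F\mapsto D_0F\bmod V$ is a pointwise linear map $V_y\to W_0/V$. Its kernel has dimension at least $j-m\ge2$. Apply $D_0$ to two independent sections of this kernel. By (11), the results satisfy the hypothesis of Lemma S.1. Hence $j-2\ge m\ge2j-3$, which contradicts $j\ge2$. ∎

### E. Proof of Theorem 5.2

Suppose $n\le17$, so that $m\le j-1\le2$. The action is free, so we identify $\mathcal Z$ with $\mathcal M_0$. Let $C\subset\mathbb R^3$ be the $j$-dimensional space of vectors $c$ such that $c^\top y$ is the linear part of an element of $V_y$.

*Step 1: $C$ is locally independent of $\hat T$.* This is clear if $j=3$, so let $j\le2$.

Suppose $j'>j$. Then $j=2$, $m=1$, $j'=3$ and $W_0=V+W_y$. Subtracting positional sections from the jets (11) produces two sections of $V$ as in Lemma S.1. The lemma gives $m\ge2$, a contradiction.

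Thus $W_y=V_y$. By (10), $D_w-D_0$ preserves the sections of $V_y$, so $C$ is independent of $\hat R$ and $\hat v$. By shift invariance it is independent of $\hat p$. We now fix $\hat b$ and regard $C$ as constant.

*Step 2: reduction to matrices.* Let $\mathcal I$ be the span of the bias free quadratic monomials with a factor $y_i$. Put $V'=V+\mathcal I$ and $W'=W_0+\mathcal I$, so $\dim W'/V'\le j-1$. For $K\in\mathbb R^{3\times3}$ and $c\in C$, define

$$\Psi(K,c)=\langle K,\tilde R-I\rangle+c^\top x,\qquad \mathcal J=\{K:\Psi(K,0)\in W'\}.$$

For $c\in C$ we have $c^\top y\in V'$. Step 1 and (11) then give $\Psi(0,C)\subset W'$.

An element of $V'$ with no linear part lies in $\mathcal I$. By (12), the symmetric matrices in $\mathcal J$ therefore inject into $W'/V'$. They form a space of dimension at most 2, so $\dim\mathcal J\le5$.

Let $\partial_\alpha$ denote differentiation with respect to $\hat v$ in the direction $\alpha$. The operator (10) preserves sections of $\mathcal I$, so it maps sections of $V'$ into $W'$. Take $w=(0,\hat R^\top\alpha)$. Whenever $\Psi(K,c)$ is a section of $V'$, we obtain

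$$\partial_\alpha K+c\alpha^\top\in\mathcal J\qquad\text{for all }\alpha\in\mathbb R^3.\tag{14}$$

Let $C_0=\{c\in C:\Psi(0,c)\in V'\}$. It is nonzero, because $\dim W'/V'<j$. By (14), $\mathcal J$ contains $C_0\otimes\mathbb R^3$, so $\dim C_0=1$. It follows that $C/C_0\to W'/V'$ is an isomorphism.

Let $c$ now be a unit section of $C_0$. For each $K\in\mathcal J$ there is a unique $\pi(K)\in C\cap c^\perp$ with $\Psi(K,\pi(K))\in V'$. The map $\pi$ is linear, and it is injective on the symmetric matrices in $\mathcal J$.

*Step 3: the shape of $\mathcal J$.* Write $\mathcal J=(c\otimes\mathbb R^3)\oplus\mathcal J_1$, where $\mathcal J_1=\{K\in\mathcal J:c^\top K=0\}$ has dimension at most 2. Define linear maps from $\mathbb R^3$ to $c^\perp$ by

$$L\gamma=\pi(c\gamma^\top),\qquad L'\alpha=\partial_\alpha c.$$

We have $Lc\ne0$, since $cc^\top$ is symmetric. Apply (14) to $\Psi(c\gamma^\top,L\gamma)$ with $\gamma$ constant. This gives

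$$(L'\alpha)\gamma^\top+(L\gamma)\alpha^\top\in\mathcal J_1.$$

Fix $\gamma$ with $L\gamma\ne0$. Since $\dim\mathcal J_1\le2$, this expression vanishes for some $\alpha\ne0$. Such an $\alpha$ must be parallel to $\gamma$, so $L'\gamma=-L\gamma$. These $\gamma$ are dense, hence $L'=-L$.

Therefore $\mathcal J_1$ contains $L\Omega$ for every skew matrix $\Omega$. These products form a space of dimension 3 if $L$ has rank 2, and of dimension 2 if $L$ has rank 1. So $L$ has rank 1, $\mathcal J_1=L\,\mathfrak{so}(3)$ and $\dim\mathcal J=5$. In particular, $\mathcal J$ contains two independent symmetric matrices, and $\pi$ maps onto $c^\perp$.

*Step 4: contradiction.* Let $d$ be a unit section orthogonal to $c$ and to the range of $L$. Then $d^\top K=0$ for all $K\in\mathcal J$, so every such $K$ is singular. For a section $K$ of $\mathcal J$, (14) gives

$$\big(d^\top\pi(K)\big)\alpha^\top=-d^\top\partial_\alpha K=(\partial_\alpha d)^\top K.$$

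The right side lies in the row space of $K$. Choosing $\alpha$ outside that space gives $d^\top\pi(K)=0$. This is impossible for all $K$, because $\pi$ maps onto $c^\perp$, which contains $d$. ∎

### F. Proof of Theorem 5.3

Only linear parts of jets are used here. Suppose $l^\top\mathbf B=0$ with $l\ne0$, and put $F=l^\top\varepsilon_1$ and $F_1=l^\top\Upsilon\varepsilon_1$. Then $D_wF=F_1$ is bias free. By (8), $F=c^\top y$ with $c\ne0$, and so $F_1=c^\top x+\dot c^\top y$.

By (8) again, the $\theta$ term of $D_wF_1$ is $c^\top\big(\theta\times\hat R(a-\hat b_a)\big)$, which depends on $a$. But $D_wF_1=l^\top\Upsilon(\Upsilon\varepsilon_1+\mathbf B\varepsilon_2)$ does not depend on the input. Hence $\mathbf B$ has rank 9. It has $n-9$ columns, so $n\ge18$. ∎

### G. Proof of Theorem 5.4

Let $\mathcal F$ be the real span of the fields $f_u$, so $\dim\mathcal F\le7+q$. Let $\mathcal D_\xi$ be the space of their values at $\xi$. The distribution $\mathcal D$ is invariant under a transitive action. It therefore has constant rank and is closed in $\mathrm T\mathcal M$.

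On $\mathcal M_0$, $\mathcal D$ contains all $E_w$ and $U$, and hence the pure position direction $(0,0,v)$. Put $v=sc$ and let $s\to0$, for each $c\in\mathbb R^3$. At a state $\xi_*\in\mathcal M_0$ with $v=0$, this gives $\mathcal D_{\xi_*}\supset\mathrm T\mathcal N\times\{0\}$. So evaluation of $\mathcal F$ at $\xi_*$ has rank at least 9.

This evaluation also has a kernel. For $w_*=(b_\omega,b_a-R^\top g)$, computed at $\xi_*$, the nonzero field $f_{w_*}$ vanishes at $\xi_*$. Hence $7+q\ge10$. ∎

### H. Proof of Theorem 6.1

Write $\bar f_u=f_u-f_0$. Since $q=3$, equality holds throughout the preceding proof. Thus $u\mapsto f_u$ is injective, and $(\phi_X)_*f_u=f_{\psi_X(u)}$ defines an affine action $\psi$ on $\mathbb L$. Let $\bar\psi$ be its linear part.

Also $\mathcal D_{\xi_*}=\mathrm T\mathcal N\times\{0\}$, and $u\mapsto\mathrm dh\,\bar f_u(\xi_*)$ is an isomorphism. By transitivity, this map is an isomorphism at every $\xi$, and there is a unique input $\beta(\xi)$ whose field vanishes at $\xi$. The map $\beta$ is smooth, and

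$$f_u(\xi)=\bar f_{u-\beta(\xi)}(\xi),\qquad \beta\circ\phi_X=\psi_X\circ\beta.\tag{15}$$

The equivariant map $h$ is a fibre bundle. Its total space is connected and it has the section $T\mapsto(T,0)$, so its fibres are connected.

*Step 1: the inputs form a Lie algebra on $\mathcal N$.* Fix $\hat\xi$ and $u$, and put $\eta=\Lambda(\hat\xi,u)-\Lambda(\hat\xi,0)$. Subtract (3) for the inputs $u$ and $0$. By constant coupling, $\mathrm dh\,\bar f_u-\eta^\flat\circ h$ vanishes at $\hat\xi$ together with its first derivatives.

As $\hat\xi$ is arbitrary, $\mathrm dh\,\bar f_u$ is constant on the fibres of $h$. It defines a vector field $E_u$ on $\mathcal N$, which is the earlier $E_w$ when $u=w\in\mathbb R^6$. A basis of $\mathbb L$ gives a global frame $E_1,\dots,E_9$, and $(\rho_X)_*E_u=E_{\bar\psi_Xu}$.

We use the structure tensor of this frame, as in Cartan's theory of parallelisms. It is defined by $\mathcal T(E_u,E_{u'})=[E_u,E_{u'}]$ and is $\rho$-invariant. At each point, $E_u$ agrees to first order with some $\eta^\flat$, so $\mathcal L_{E_u}\mathcal T=0$. For frame fields $E,E',E''$, this reads

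$$[E,[E',E'']]=\mathcal T(\mathcal T(E,E'),E'')+\mathcal T(\mathcal T(E'',E),E').$$

Summing cyclically shows that $\mathcal T$ satisfies the Jacobi identity pointwise. The right side therefore equals $\mathcal T(E,[E',E''])$. If $[E',E'']=\sum s_iE_i$, the left side equals this same expression plus $\sum(Es_i)E_i$. So the $s_i$ are constant. Hence $\mathbb L$ is a Lie algebra, with $[E_u,E_{u'}]=E_{[u,u']}$.

With $\eta$ as above, $[\eta^\flat-E_u,E_i]$ is a constant combination of frame fields that vanishes at $h(\hat\xi)$. It is thus zero. A field that commutes with a frame and vanishes at one point of a connected manifold is zero. Hence $\eta^\flat=E_u$. Note also that $\eta^\sharp(\hat\xi)=\bar f_u(\hat\xi)$.

*Step 2: a normal subgroup.* Let $\mathfrak g_1$ be the set of $\eta\in\mathfrak g$ with $\eta^\flat=E_z$ for some $z=z(\eta)\in\mathbb L$. It is an ideal, so the distribution $\mathfrak g_1^\sharp$ is invariant, of constant rank and involutive. By Step 1 and (15), it contains every $f_u$. Since $[E_w,U]=P_a$, it contains $\mathrm T\mathcal N\times\{0\}$ along all of $\mathcal M_0$.

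Define $\Gamma(\xi)\in\mathrm{End}(\mathbb L)$ by $\Gamma u=\bar f_u\beta$. By (15), $\Gamma\circ\phi_X=\bar\psi_X\Gamma\bar\psi_X^{-1}$. For $\eta\in\mathfrak g_1$, the derivative of $\bar\psi_{\exp s\eta}$ at $s=0$ is $-\mathrm{ad}_z$. Therefore

$$\eta^\sharp\beta=-[z,\beta]+t(\eta),\qquad \eta^\sharp\Gamma=\Gamma\,\mathrm{ad}_z-\mathrm{ad}_z\Gamma,\tag{16}$$

where $t:\mathfrak g_1\to\mathbb L$ is linear.

*Step 3: the Lie algebra is $\mathfrak{se}_2(3)$.* Define $\sigma:\mathcal N\to\mathbb L$ pointwise by $U=-E_\sigma$. By (2) and (15), $\beta=b+\sigma(T)$ on $\mathcal M_0$. Identify $\mathcal N$ with the slice $b=0$ of $\mathcal M_0$, and define an $\mathbb L$-valued one-form on it by

$$\Theta(E_z)=E_z\sigma-\Gamma z.$$

This value is zero wherever $\bar f_z$ is tangent to the slice. The physical fields are tangent to it, so $\Theta(U)=0$ and $\Theta(E_{w'})=0$ for all $w'\in\mathbb R^6$.

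Fix $w=(0,a)$ with $a\ne0$, and write $P_a=-E_F$ with $F:\mathcal N\to\mathbb L$. From $P_a=[E_w,U]$ we get $F=E_w\sigma+[w,\sigma]$. By (16), $E_w\Gamma=\Gamma\,\mathrm{ad}_w-\mathrm{ad}_w\Gamma$ on the slice. Hence

$$(\mathcal L_{E_w}\Theta)(E_z)=E_w\big(\Theta(E_z)\big)-\Theta(E_{[w,z]})=E_zE_w\sigma+[w,\Gamma z].$$

Adding $[w,\Theta(E_z)]$ to both sides yields

$$\mathrm dF=\mathcal L_{E_w}\Theta+\mathrm{ad}_w\Theta.\tag{17}$$

The right side vanishes on every $E_{w'}$ with $w'\in\mathbb R^6$, because these fields form a subalgebra. So $F$ depends only on $p$.

Next, $\Theta$ vanishes on $U$ and on $(0,g,0)$, and hence on $(0,0,v)$. Along the integral curve $s\mapsto(R,sRa,p)$ of $E_w$, this says $s\,\Theta(P_a)=0$. By continuity, $\Theta(P_a)=0$ on the whole curve. Since $[E_w,P_a]=0$, equation (17) gives $\mathrm dF(p)[Ra]=0$. The rotation $R$ is arbitrary, so $F$ is constant.

Thus every $P_a$ is one of the fields $E_u$. By dimension, these fields are exactly the left invariant fields of $\mathbf{SE}_2(3)$. We identify $\mathbb L$ with $\mathfrak{se}_2(3)$ accordingly, and then $\sigma=-(0,R^\top g,R^\top v)$.

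*Step 4: the action.* Fix $T$ and $z\in\mathbb L$. For each $b\in\mathbb R^6$, Step 2 gives $\eta_b\in\mathfrak g_1$ with $\eta_b^\sharp(T,b)=(E_z,0)$. By (16),

$$z(\eta_b)=z,\qquad t(\eta_b)=E_z\sigma+[z,b+\sigma].$$

So $\eta_b-\eta_0$ is mapped by $(z,t)$ to $(0,[z,b])$. The brackets $[z,b]$ span $\mathfrak{se}_2(3)$, and hence $(z,t):\mathfrak g_1\to\mathbb L\times\mathbb L$ is onto. By (16), the connected normal subgroup $\mathbf G_1$ with Lie algebra $\mathfrak g_1$ acts on $\mathcal N\times\mathbb L$, through $\rho\times\psi$, by exactly the maps (1).

*Step 5: the state space and dynamics.* By (15), $\mathrm dh\,f_u=E_{u-\beta}$. Differentiate (3) along a fibre of $h$. This shows that $\mathbf B$ equals, up to invertible factors, the derivative of $\beta$ along that fibre. By Theorem 5.3 and $n=18$, it is invertible.

So $(h,\beta):\mathcal M\to\mathcal N\times\mathbb L$ is an equivariant local diffeomorphism between homogeneous spaces, and thus a covering. Each connected fibre of $h$ covers the simply connected space $\mathbb L$. Hence $(h,\beta)$ is a diffeomorphism.

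Define $(b,b_\nu)=\beta-\sigma(T)$, which equals $(b,0)$ on $\mathcal M_0$. Then $\mathrm dh\,f_u=E_{u-\beta}$ is the first equation of (4). The difference $\sigma(TA)-\mathrm{Ad}_{A^{-1}}\sigma(T)$ does not depend on $T$, so $\mathbf G_1$ acts by the maps (1) in these coordinates as well.

The distributions $\mathcal D$ and $\ker\mathrm d(b,b_\nu)$ are both invariant under this transitive action, and they agree at $\xi_*$. They therefore agree everywhere, which gives the remaining equations of (4). If $\phi$ is free, the transitive subgroup $\mathbf G_1$ is all of $\mathbf G$. ∎
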